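\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\textbf{Which escape rate neuronal models can be reproduced\\ with diffusive input noise?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variability of a neuron is usually modeled either by a white noise added to its input or by random firing with an escape rate $S(v)$. We ask when the spike times of a given escape rate neuron can be produced, for all time dependent stimuli, by some device that receives the stimulus only through additive Gaussian white noise. The device is arbitrary and may have its own randomness. We consider models with finitely many subthreshold variables, a polynomially bounded membrane current, and a continuous escape rate depending on the potential alone. We prove that $S$ must then be a polynomial or a trigonometric polynomial. In particular, no non-constant monotone escape rate can be reproduced, however weak the input noise. For such models with one variable and a non-constant rate, we find all the exceptions. On a finite time window they are the affine drifts with a positive quadratic rate, and the sinusoidal drifts $F$ with a positive rate $S_0+nF'$, where $n$ is a positive integer. For the leaky model we also study the smallest error $\delta$ in total variation that can be achieved uniformly over the stimuli. On a finite window, if $S$ is bounded above and away from zero, then $\limsup_{s\to0}s^2\log\delta=-2d^2$. Here $s^2$ is the variance that the noise induces in the potential, and $d$ is the half-width of the strip in which $S$ is analytic and bounded. For the exponential escape rate, $-\log\delta$ is of order $s^{-2}$ on an infinite window.
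\end{abstract}

\section{Introduction}

A neuron that receives the same stimulus twice does not fire twice at the same times. Models place this variability in one of two locations \cite{GK}. Extrinsic, or diffusive, noise is added to the input current and leads to a Fokker-Planck (FP) equation. Intrinsic, or escape, noise leaves the potential deterministic and makes the firing random. It leads to an age-structured (AS) system. The first description is closer to the synaptic origin of the fluctuations, while the second is easier to analyze and to fit. One would like to know whether they can be exchanged.

Much is known about the passage from diffusive noise to an escape rate. Approximate rates were proposed by Plesser and Gerstner \cite{PG} and, for colored noise, by Schwalger \cite{Sch}. Related reductions appear in \cite{OB,MNG}; in the last of these an exponential rate was found to perform very well. Dumont, Henry and Tarniceriu \cite{DHT1,DHT2} obtained exact integral transforms between the FP equation of the noisy leaky integrate-and-fire (NLIF) model and an AS system, for a constant stimulus. They concluded that the two formalizations of noise are similar, and raised the cases of time dependent stimuli and of networks. In \cite{DHT3} they treated a time dependent stimulus, with a hazard computed from the FP equation. In all these works the diffusive model is given and the hazard is derived from it. In the opposite direction, a prescribed interval distribution can be sought by adjusting a moving threshold \cite{LSZ}, but this concerns a single stimulus.

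Here the escape rate model is given, and we require agreement for all stimuli. We do not fix the form of the diffusive model: any device is allowed, provided that it sees the stimulus only after white noise has been added. The question is thus whether \emph{any positive amount} of the intrinsic noise can be moved to the input. We find that the answer is negative for every non-constant monotone escape rate, in a class that includes conductance-based models (Theorem \ref{th:obs}). Among the one-variable models of this class with a non-constant rate, it is positive on a finite window for exactly two families (Theorems \ref{th:quad} and \ref{th:class}). For the leaky model we then show that the discrepancy can be exponentially small. We compute its exponent, as an upper limit on a finite window, for rates bounded above and away from zero (Theorem \ref{th:rate}), and its order for the exponential rate (Theorem \ref{th:exp}). The constructions on an infinite window carry over to finite networks. To our knowledge, none of these results was known.

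The way we compare two neurons is a causal version of the comparison of experiments of Blackwell \cite{Bla} and Le Cam \cite{LC}. Poisson and Gaussian observations have been compared at high intensity \cite{BCLZ} and for scalar mixtures \cite{TP}, which are different questions. Our problem is also one of unbiased estimation in a Gaussian shift model, under constraints of positivity and causality. The link between such problems and the backward heat equation goes back to Kolmogorov \cite{Kol}. Without the constraints, Koltchinskii and Zhilova \cite{KZ} obtained a polynomially small bias for H\"older functionals. Other borrowed tools are credited where they are used.

We proceed as follows. Section 2 describes the two classes of neurons. Section 3 draws from the Cameron-Martin formula the analytic facts on which the proofs rest. The main results are stated and proved in Section 4, and Section 5 discusses their meaning and their limits.

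\section{Two expressions of neuronal variability}

We place the origin of time at a spike and study the time $\tau$ of the next one. A \emph{stimulus} is a locally bounded measurable function $\mu:[0,\infty)\to\R$. The observation window is $[0,T)$, with $0<T\le\infty$.

\subsection{Extrinsic noise. Diffusive neurons}

Let $W$ be a standard Wiener process and $\sigma>0$. The noisy input, in integrated form, is
\[
Y_t=\int_0^t\mu(t')\dd t'+\sigma W_t .
\]
A \emph{diffusive neuron of intensity $\sigma$} is a family of measurable functionals $Z_t(Y)\in[0,1]$, non-increasing and right-continuous in $t$, such that $Z_t$ depends only on the restriction of $Y$ to $[0,t]$. The number $Z_t(Y)$ is the conditional probability that $\tau>t$ given the input. The functionals do not depend on $\mu$, and the survivor function is $\E_\mu Z_t$.

The NLIF model is the case where $Z_t$ indicates that the solution of $\dd V=-V\dd t+\dd Y$ has stayed below the threshold. The definition also allows nonlinear dynamics, any number of hidden variables, moving or soft thresholds, and further independent sources of noise.

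\subsection{Intrinsic noise. Escape rate neurons}

An \emph{escape rate neuron} has a potential $v$ and auxiliary variables $w\in\R^k$, $k\ge0$, which obey
\begin{equation}\label{model}
\dot v=F(v,w)+\mu(t),\qquad \dot w=G(v,w),\qquad (v,w)(0)=(v_r,w_r),
\end{equation}
with $F$ and $G$ of class $C^1$. It fires at the rate $S(v)$, where $S:\R\to[0,\infty)$ is continuous. Its survivor function is
\[
\cP_\mu(t)=\exp\Big(-\int_0^tS(v(t'))\dd t'\Big).
\]
In terms of the charge $m(t)=\int_0^t\mu$, the first equation reads $v=v_r+m+\int_0^tF(v,w)$. This makes sense when $m$ has jumps, which we call \emph{kicks}. We assume throughout that the membrane current is polynomially bounded:
\begin{itemize}
\item[(H)] For every $t<\infty$ there is $C$ such that, for every piecewise continuous $m$, the solution exists on $[0,t]$ and satisfies there $|F(v,w)|\le C(1+\sup_{[0,t]}|m|)^C$.
\end{itemize}
By Gronwall's lemma, (H) holds for linear models with or without adaptation, and for models of Hodgkin-Huxley type, where $w\in[0,1]^k$ and $F$ is affine in $v$. For $k=0$ it holds if $F$ has polynomial growth and $vF(v)\le C(1+v^2)$.

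If a kick is replaced by a ramp of vanishing duration, then $v-m$ and $w$ converge uniformly. Survivor functions with kicks are therefore limits of survivor functions for ordinary stimuli.

The neuron (\ref{model}) is \emph{reproducible on $[0,T)$ at intensity $\sigma$} if there is a diffusive neuron of that intensity such that
\begin{equation}\label{repro}
\E_\mu Z_t=\cP_\mu(t)\qquad\text{for all stimuli $\mu$ and all $t<T$.}
\end{equation}
To measure the failure of (\ref{repro}), we set
\[
\delta_T(\sigma)=\inf_Z\ \sup_\mu\ d_{TV}\big(\text{law of }\tau_{\rm diffusive}\wedge T,\ \text{law of }\tau_{\rm escape}\wedge T\big),
\]
where $d_{TV}$ is the largest difference between the probabilities of an event.

\section{Cameron-Martin formula}

\subsection{Complex stimuli}

For $c\ge0$, let $\cG_c$ be the set of entire functions $f$ that are non-negative on $\R$ and satisfy
\begin{equation}\label{ridge}
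|f(x+iy)|\le e^{cy^2}f(x),\qquad x,y\in\R .
\end{equation}
Inequalities such as $f\le1$ always refer to the real axis.

\begin{lemma}\label{lem:CM}
\begin{itemize}
\item[(a)] Let $Z\ge0$ be a bounded measurable functional of $Y|_{[0,t]}$, and let $\mu,J$ be stimuli. Then $x\mapsto\E_{\mu+xJ}Z$ belongs to $\cG_c$ with $c=\frac1{2\sigma^2}\int_0^tJ^2$.
\item[(b)] A function $f\in\cG_c$ is either identically zero or positive on $\R$. In the second case $\log f(x)+cx^2$ is convex.
\item[(c)] A sequence in $\cG_c$ that is locally bounded on $\R$ has a subsequence converging locally uniformly on $\C$ to an element of $\cG_c$. If it also converges pointwise on an interval, the whole sequence converges.
\end{itemize}
\end{lemma}

\begin{proof}
The Cameron-Martin formula gives $\E_{\mu+xJ}Z=\E_\mu[Ze^{x\xi-cx^2}]$, where $\xi=\sigma^{-1}\int_0^tJ\dd W$. The right-hand side is entire, and replacing $x$ by $x+iy$ multiplies the modulus of the exponential by $e^{cy^2}$. This proves (a). If $f(x)=0$, then $f$ vanishes on a vertical line, hence everywhere. Otherwise, expanding the logarithm of (\ref{ridge}) to second order in $y$ gives $(\log f)''\ge-2c$. Part (c) follows from (\ref{ridge}) and the theorems of Montel and Vitali.
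\end{proof}

The next statement is a variant of Hadamard's theorem on functions without zeros.

\begin{lemma}\label{lem:quad}
Let $A\in\cG_c$ with $0<A\le1$, and let $q$ be a real function on an open interval. Suppose that, for every $\lambda\in(0,1]$, $Ae^{-\lambda q}$ agrees on this interval with some $f_\lambda\in\cG_c$ such that $f_\lambda\le1$. Then $q$ is a polynomial of degree at most $2$. If $q$ is known to be entire, the hypothesis is needed only for $\lambda=1$.
\end{lemma}

\begin{proof}
We have $\lambda q'=A'/A-f_\lambda'/f_\lambda$. Hence $q'$ extends meromorphically to $\C$, its poles are simple, and $\lambda$ times any residue is an integer for every $\lambda\in(0,1]$. There is thus no pole, and $q$ is entire.

From $f_1=Ae^{-q}$ we get $-\Re q\le cy^2-\log|A|$ on $\C$. The right-hand side is non-negative, and by Jensen's formula its mean on the circle of radius $r$ is at most $cr^2-\log A(0)$. The mean of $\Re q$ does not depend on $r$, so the mean of $|\Re q|$ is $O(r^2)$. For $n\ge1$, the $n$th Taylor coefficient of $q$ is bounded by $2r^{-n}$ times this mean. It therefore vanishes for $n\ge3$.
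\end{proof}

\subsection{Translations of the potential}

A kick translates the potential, but does not change the constant $c$ of Lemma \ref{lem:CM}. The following lemma exploits this fact. We write $\cT_{\kappa,n}$ for the span of the functions $e^{ij\kappa v}$, $j\in\mathbb Z$, $|j|\le n$, and $\cN_\varepsilon$ for the centered Gaussian density of variance $\varepsilon$. A function $g$ is \emph{subexponential} if $g(v)e^{-\eta|v|}$ is bounded for every $\eta>0$.

\begin{lemma}\label{lem:key}
Let $A\in\cG_c$ be positive, let $\phi\in C^1(\R)$ be real, and let $g\ge0$ be continuous, subexponential and non-constant. Suppose that
\[
E_b=A\cdot g(\phi+b)\in\cG_c\qquad\text{for every }b\in\R .
\]
Then $\phi'$ extends meromorphically to $\C$, and the following hold.
\begin{itemize}
\item[(i)] If $\phi'$ has no pole, then $g\circ\phi$ extends to an entire function.
\item[(ii)] If $\phi'$ has a multiple pole, then $g$ is a polynomial.
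\item[(iii)] If $\phi'$ has a simple pole with residue $r$, at which $A$ vanishes to order $\nu\ge0$, then $g\in\cT_{1/|r|,\nu}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $g_\varepsilon=g*\cN_\varepsilon$ is entire and subexponential on every horizontal strip. We take $\varepsilon$ small, so that it is not constant. By Lemma \ref{lem:CM}(c), $E_b(\zeta)$ is continuous in $(\zeta,b)$. By (\ref{ridge}) it is $O(e^{|b|})$, locally uniformly in $\zeta$. Therefore
\[
H(\zeta,b)=\int_\R E_u(\zeta)\,\cN_\varepsilon(b-u)\dd u
\]
is entire on $\C^2$, and $H(x,b)=A(x)g_\varepsilon(\phi(x)+b)$ for real $x$. On the real axis,
\[
\partial_\zeta(H/A)=\phi'\,\partial_b(H/A).
\]
Choosing $b$ with $g_\varepsilon'(\phi(0)+b)\ne0$, we see that $\phi'$ extends meromorphically. So $\phi$ can be continued along every path that avoids the poles of $\phi'$, and on every branch
\begin{equation}\label{branch}
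H(\zeta,0)=A(\zeta)\,g_\varepsilon(\phi(\zeta)).
\end{equation}

In case (i), $\phi$ is entire. By (\ref{branch}), $H(\cdot,0)$ vanishes at each zero of $A$ to at least the same order. As $\varepsilon\to0$ it converges locally uniformly to $E_0$, so $E_0/A$ is entire.

Now let $\zeta_0$ be a pole of $\phi'$, and let $\nu$ be the order of vanishing of $A$ there. By (\ref{branch}), $g_\varepsilon\circ\phi$ is single-valued near $\zeta_0$ and is $O(|\zeta-\zeta_0|^{-\nu})$.

Suppose that the pole has order $p+1\ge2$. Then $\phi(\zeta)=a(\zeta-\zeta_0)^{-p}(1+o(1))$ with $a\neq0$, as $\zeta\to\zeta_0$ with bounded argument. Given a large $z\in\C$, choose $\zeta_1$ with $a(\zeta_1-\zeta_0)^{-p}=z$. Rouch\'e's theorem, on the disc of center $\zeta_1$ whose radius is a small fixed multiple of $|\zeta_1-\zeta_0|$, gives a point where a branch of $\phi$ equals $z$. Hence $g_\varepsilon(z)=O(|z|^{\nu/p})$, and $g_\varepsilon$ is a polynomial of degree at most $\nu$. So is its pointwise limit $g$.

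If the pole is simple, then $\phi=r\log\omega$ for a local coordinate $\omega$ vanishing at $\zeta_0$. Hence $g_\varepsilon$ has the period $2\pi ir$, and $g_\varepsilon(z)=\sum_{j\ge-\nu}c_je^{jz/r}$. Each term
\[
c_je^{jz/r}=\int_0^1g_\varepsilon(z+2\pi ir\theta)e^{-2\pi ij\theta}\dd\theta
\]
is subexponential for real $z$. Some $c_j$ with $j\ne0$ is non-zero, so $r$ is purely imaginary. Since $g_\varepsilon$ is real on $\R$, we get $c_{-j}=\overline{c_j}$, and therefore $g_\varepsilon\in\cT_{1/|r|,\nu}$. This space has finite dimension, so it contains $g$.
\end{proof}

\section{Analytical links from escape rate to diffusive noise}

\subsection{A general obstruction}

Our first result does not depend on the details of the subthreshold dynamics.

\begin{theorem}\label{th:obs}
Suppose that the neuron (\ref{model}) satisfies (H) and is reproducible on some window $[0,T)$ at some intensity $\sigma>0$. Then $S$ is a polynomial or a trigonometric polynomial, and it is either positive or identically zero. In particular, if $S$ is monotone, or has a finite limit at $-\infty$, then $S$ is constant.
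\end{theorem}

\begin{remark}
This excludes the exponential, sigmoidal, rectified linear and Gaussian escape rates. There is no conflict with \cite{DHT3}, where the hazard is a functional of the whole stimulus since the last spike.
\end{remark}

\begin{remark}
The proof uses strong stimuli. However, if $F$, $G$ and $S$ are real analytic, it is enough to assume (\ref{repro}) for $\|\mu-\mu_0\|_\infty<\eta$, with any $\mu_0$ and any $\eta>0$. Indeed, both sides of (\ref{repro}) are then analytic along each line $\mu_0+xJ$ with $J$ bounded, so they agree for all stimuli.
\end{remark}

\begin{proof}
We may assume that $S$ is not constant.

\emph{Step 1. Probes.} A \emph{probe} is a pair formed by a time $t\in(0,T)$ and a stimulus $J$ on $[0,t]$. Let $\phi(x)$ and $A(x)$ be the potential and the survivor function at time $t$ under the stimulus $xJ$, and let $c$ be as in Lemma \ref{lem:CM}(a). Then $\phi\in C^1(\R)$, $A\in\cG_c$ and $0<A\le1$. By (H),
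\begin{equation}\label{short}
\phi(x)\to v_r+x\quad\text{locally uniformly, for the probes $J=1/t$ as $t\to0$.}
\end{equation}

Give a kick of size $b$ at time $t$, followed by no stimulus, and let $v_{x,b}(t')$ be the potential at time $t+t'$. For $t+h<T$ put
\[
f_{b,h}(x)=A(x)\exp\Big(-\int_0^hS(v_{x,b}(t'))\dd t'\Big).
\]
Apply Lemma \ref{lem:CM}(a) to $Z_{t+h}$ and to $Z_t-Z_{t+h}$, and pass from ramps to kicks by Lemma \ref{lem:CM}(c). We find that $f_{b,h}$ and $A-f_{b,h}$ belong to $\cG_c$. By (H), for $x$ in a bounded set and $t'\le1$,
\begin{equation}\label{move}
|v_{x,b}(t')-\phi(x)-b|\le C(1+|b|)^Ct' .
\end{equation}
Letting $h\to0$ in $(A-f_{b,h})/h$, we obtain
\begin{equation}\label{dens}
A\cdot S(\phi+b)\in\cG_c\qquad\text{for every }b\in\R .
\end{equation}

For $J=1$ and small $t$ we have $\phi'(0)=t+O(t^2)>0$. Fix such a \emph{reference probe}, write $\bar\phi=\phi-\phi(0)$ for it, and choose $x_0>0$ with $\bar\phi'>0$ on $[-x_0,x_0]$. If $S(b)=0$, then (\ref{dens}) and Lemma \ref{lem:CM}(b) give $S(\bar\phi+b)\equiv0$. The zero set of $S$ is thus open and closed, so $S>0$.

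\emph{Step 2. The rate is subexponential.} By the symmetry $(v,\mu)\mapsto(-v,-\mu)$, it is enough to consider $v\to+\infty$. Suppose that $S(b)e^{-\eta b}$ is unbounded on $[0,\infty)$ for some $\eta>0$, and let $b_n$ maximize it on $[0,n]$. Then $b_n\to\infty$ and $S(b_n)\ge S(0)e^{\eta b_n}$. The profiles $\Gamma_n(u)=S(b_n+u)/S(b_n)$ satisfy
\[
\Gamma_n(0)=1,\qquad \Gamma_n(u)\le e^{\eta u}\quad\text{for }-b_n\le u\le0 .
\]
Let $u<0$ and use the reference probe. The functions $A\cdot\Gamma_n(\bar\phi+u)\in\cG_c$ are uniformly bounded on a real neighborhood of $0$, hence on a complex one. So the $\Gamma_n$ are equicontinuous near $u$. After extraction, they converge locally uniformly on $(-\infty,0)$ to a function $\Gamma$ with $0\le\Gamma(u)\le e^{\eta u}$.

Take now any probe, any $u\in\R$ and $\lambda\in(0,1]$, and put $h_n=\lambda/S(b_n)$. By (\ref{move}),
\begin{equation}\label{flash}
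f_{b_n+u,h_n}(x)=A(x)\exp\Big(-\lambda\int_0^1\Gamma_n\big(\phi(x)+u+e_n(x,\theta)\big)\dd\theta\Big),
\end{equation}
where $e_n(x,\theta)\to0$ uniformly in $\theta$, because $h_n$ is exponentially small in $b_n$. On any interval where $\phi+u<0$, the limit of (\ref{flash}) is $Ae^{-\lambda\Gamma(\phi+u)}$. By Lemmas \ref{lem:CM}(c) and \ref{lem:quad}, $\Gamma(\phi+u)$ is a polynomial of degree at most $2$ on that interval. By (\ref{short}), $\Gamma$ itself is such a polynomial. As it tends to zero at $-\infty$, we get $\Gamma\equiv0$.

Return to the reference probe, with $u=-\phi(0)$ and $\lambda=1$. The functions (\ref{flash}) converge to $A$ on $(-x_0,0)$, hence everywhere by Lemma \ref{lem:CM}(c). On the other hand, the functions
\[
\log A(x)+\log\Gamma_n(\bar\phi(x))+cx^2
\]
are convex, have a fixed value at $0$, and tend to $-\infty$ at $-x_0$. They therefore tend to $+\infty$ uniformly on $[x_0/4,x_0]$. Thus $\Gamma_n\to\infty$ uniformly near $\bar\phi(x_0/2)$, and (\ref{flash}) tends to $0$ at $x_0/2$. This contradicts $A>0$.

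\emph{Step 3. The alternative.} By (\ref{dens}), Lemma \ref{lem:key} applies with $g=S$ to every probe. If $\phi'$ has a pole for some probe, the theorem follows. Suppose that it never has one.

Fix a probe $(t,J)$, and let $\phi_a$, $A_a$ correspond to its restriction to $[0,a]$, for $0\le a\le t$. Each $q_a=S\circ\phi_a$ is entire. By Lemma \ref{lem:CM}(c), the functions $A_a$ and $A_aq_a$ of $\cG_c$ depend continuously on $a$, locally uniformly on $\C$. The same is then true of $q_a$: near a given $a_0$, divide on a large circle that avoids the zeros of $A_{a_0}$, and use the maximum principle. Hence $Q_t=\int_0^tq_a\dd a$ is entire, and $e^{-Q_t}=A_t$. By Lemma \ref{lem:quad} with $A=1$, $Q_t$ is a polynomial of degree at most $2$. This also holds at all earlier times, so we may differentiate in $t$:
\begin{equation}\label{nopole}
S\circ\phi\ \text{ is a polynomial of degree at most $2$, for every probe.}
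\end{equation}
By (\ref{short}), $S$ is a polynomial of degree at most $2$.
\end{proof}

\subsection{The exact transforms}

We now restrict to models with one variable, $\dot v=F(v)+\mu$. A constant term in $F$ can be absorbed in the stimulus. We first show that quadratic rates do occur, and find how much noise they allow.

\begin{theorem}\label{th:quad}
Let $F(v)=-\gamma v$ and $S(v)=S_0+\frac\alpha2(v-v_0)^2$, with $\gamma\in\R$, $\alpha>0$ and $S_0\ge0$. Let $R$ solve
\[
\dot R=\sigma^2-2\gamma R+\alpha R^2,\qquad R(0)=0 .
\]
The neuron is reproducible on $[0,T)$ at intensity $\sigma$ if and only if $R$ exists on $[0,T)$ and $\alpha R\le2S_0$ there. For $T=\infty$ this means that $\gamma>0$ and
\begin{equation}\label{threshold}
\alpha\sigma^2\le4S_*(\gamma-S_*),\qquad S_*=\min(S_0,\gamma/2).
\end{equation}
The reproducing neuron is then unique on $[0,T)$, up to null sets. It has the potential
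\begin{equation}\label{twin}
\dd V=\big[-\gamma V+\alpha R(t)(V-v_0)\big]\dd t+\dd Y,\qquad V_0=v_r,
\end{equation}
and fires at the rate $S(V)-\alpha R(t)/2$. For every stimulus and $0<t<T$, the density of $V_t$ on the event of survival is $\cP_\mu(t)\,\cN_{R(t)}(\,\cdot-v(t))$.
\end{theorem}

\begin{remark}
Assume (\ref{threshold}), and let $v(t,a)$ be the deterministic potential of a neuron whose last spike occurred at $t-a$. Let $n(t,a)$ solve the AS system with the hazard $S(v(t,a))$. Conditioning on the age shows that, for compatible initial states, the density of potentials of the diffusive neuron is
\[
p(t,z)=\int_0^\infty\cN_{R(a)}\big(z-v(t,a)\big)\,n(t,a)\dd a .
\]
This is a transform of the type found in \cite{DHT1,DHT3}, with a hazard and a kernel that are explicit for every time dependent stimulus.
\end{remark}

\begin{proof}
As long as $R$ is finite, define $V$ by (\ref{twin}) and put
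\[
\tilde Z_t=\exp\Big(-\int_0^t\big[S(V)-\tfrac\alpha2R\big]\dd t'\Big).
\]
This is a bounded functional of $Y$. We compute as for the Kalman-Bucy filter \cite{KB}. The process $V$ is Gaussian and $\log\tilde Z_t$ is a concave quadratic functional of it. So the law of $V_t$ weighted by $\tilde Z_t$ is a multiple of a Gaussian law. Let $P$, $M$ and $Q$ be its mass, mean and variance. It\^o's formula for $\tilde Z$, $\tilde ZV$ and $\tilde ZV^2$ gives
\begin{align*}
\dot Q&=\sigma^2+2(\alpha R-\gamma)Q-\alpha Q^2,& Q(0)&=0,\\
\dot M&=-\gamma M+\mu+\alpha(R-Q)(M-v_0),& M(0)&=v_r,\\
\dot P&=-\big[S(M)+\tfrac\alpha2(Q-R)\big]P,& P(0)&=1 .
\end{align*}
The unique solution is $Q=R$, $M=v$, $P=\cP_\mu$. If $\alpha R\le2S_0$, then $\tilde Z$ is non-increasing, so it is a diffusive neuron satisfying (\ref{repro}).

Conversely, let $Z$ satisfy (\ref{repro}), and let $t<T$ be in the interval of existence of $R$. Then $\E_\mu(Z_t-\tilde Z_t)=0$ for all $\mu$. By the Cameron-Martin formula, $Z_t-\tilde Z_t$ is orthogonal under $\E_0$ to all the variables $\exp(\int_0^tJ\dd W)$ with $J$ bounded. These span a dense subspace of $L^2$, so $Z_t=\tilde Z_t$ almost surely.

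If the condition on $R$ fails, there is an interval $[t_1,t_2]\subset(0,T)$ on which $R$ is finite and $\alpha R>2S_0$. With positive probability $V$ stays so close to $v_0$ on this interval that $\tilde Z_{t_2}>\tilde Z_{t_1}$. This contradicts the monotonicity of $Z$.

Finally, $R$ stays in $[0,2S_0/\alpha]$ forever exactly when $\sigma^2-2\gamma R+\alpha R^2$ has a zero in that interval. Maximizing $2\gamma R-\alpha R^2$ over it gives (\ref{threshold}).
\end{proof}

There is exactly one other family, in which the amplitude of the escape rate is quantized.

\begin{theorem}\label{th:class}
Let $k=0$, assume (H), and let $S$ be non-constant. For $T<\infty$, the neuron is reproducible on $[0,T)$ at some intensity $\sigma>0$ if and only if $S>0$ on $\R$ and one of the following holds:
\begin{itemize}
\item[(A)] $F$ is affine and $S$ is a quadratic polynomial;
\item[(B)] $F(v)=f_0+f_1\sin(\kappa v+\theta)$ with $f_1,\kappa>0$, and $S=S_0+nF'$ for a constant $S_0$ and an integer $n\ge1$.
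\end{itemize}
For $T=\infty$, it is reproducible at some intensity if and only if $S>0$ and (A) holds with $F'<0$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Theorem \ref{th:obs} gives $S>0$. We keep the notation of its proof, and write $\psi_t$ for the flow of $\dot v=F(v)$.

Suppose first that $\phi'$ has no pole, for any probe. Then $S$ is quadratic and $\phi$ is entire. By (\ref{nopole}), $\phi(\zeta)=O(|\zeta|)$, so $\phi$ is affine. Concentrating $J$ near time $0$, with $t$ fixed, shows that $\psi_t$ is affine. Differentiating at $t=0$ gives (A).

Suppose next that $\phi'$ has a pole for some probe $(t,J)$, which we fix. Call \emph{protocol} a finite succession of kicks and of periods without stimulus. To a protocol of duration less than $T-t$ we attach the probability $g(z)$ of surviving it when starting from the potential $z$. As in Step 1 above,
\begin{equation}\label{protocol}
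A\cdot g(\phi+b)\in\cG_c\qquad\text{for all }b\in\R.
\end{equation}
Putting a kick in front of a protocol translates $g$. Putting a period of length $h$ in front of it replaces $g$ by
\[
U_hg(z)=\exp\Big(-\int_0^hS(\psi_{t'}z)\dd t'\Big)\,g(\psi_hz).
\]
For small $h$ the function $U_h1$ is bounded and non-constant, so it is not a polynomial. By Lemma \ref{lem:key} the pole is simple, and all the functions $g$ lie in one finite dimensional space of trigonometric polynomials.

Let $\cV_h$ be the complex span of the functions $g$ for protocols of duration at most $h$, including $g=1$. These spaces increase with $h$ and have bounded dimension. They are therefore equal to a fixed space $\cV$ for $0<h\le h_0$. For $h\le h_0/2$ we have $U_h\cV=U_h\cV_{h_0/2}\subset\cV$. Differentiating at $h=0$, we see that $\cV$ is invariant under
\[
L=F\partial-S,\qquad\partial=\mathrm d/\mathrm dv .
\]
It is also invariant under translations and conjugation. So it is spanned by the functions $e^{i\omega v}$, with $\omega$ in a finite symmetric set $\Sigma\ni0$. Since $S=-L1\in\cV$ is not constant, $\Omega=\max\Sigma$ is positive.

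The condition $Le^{i\Omega v}\in\cV$ says that $i\Omega F-S$ is a trigonometric polynomial without positive frequencies. Hence $F$ is a trigonometric polynomial, and the coefficients satisfy $\hat S(\xi)=i\Omega\hat F(\xi)$ for $\xi>0$. In particular $\hat F(\xi)\neq0$ for some $\xi>0$. For any such $\xi$, the coefficient of $e^{i(\omega+\xi)v}$ in $Le^{i\omega v}$ is $i(\omega-\Omega)\hat F(\xi)$. Consequently
\[
\omega\in\Sigma\setminus\{\Omega\}\quad\Longrightarrow\quad\omega+\xi\in\Sigma .
\]
Taking for $\omega$ the second largest element of $\Sigma$ gives $\xi=\Omega-\omega$. So $F$ has a single positive frequency, which we call $\kappa$. Iterating the implication from $\omega=0$ gives $\Omega=n\kappa$ for an integer $n\ge1$. Then $\hat S(\kappa)=in\kappa\hat F(\kappa)$, which is (B).

\emph{Sufficiency.} Theorem \ref{th:quad} settles case (A), both for $T=\infty$ and for $T<\infty$, where $R=O(\sigma^2)$. Assume (B), $S>0$ and $T<\infty$. Let $\cT$ be the space of real elements of $\cT_{\kappa,n}$, with the uniform norm. The computation of coefficients above shows that $L$ preserves $\cT$. So do $\partial$ and the translations $e^{y\partial}$, which are isometries.

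We use the gauge transformation familiar from pathwise filtering \cite{Cla}. For a continuous path $Y$, define linear forms on $\cT$ by
\begin{equation}\label{gauge}
\frac{\mathrm d}{\mathrm dt}\tilde\ell_t=\tilde\ell_t\,e^{Y_t\partial}\Big(L-\frac{\sigma^2}2\partial^2\Big)e^{-Y_t\partial},\qquad\tilde\ell_0g=g(v_r),\qquad\ell_t=\tilde\ell_t\,e^{Y_t\partial}.
\end{equation}
They are bounded on $[0,T]$, uniformly in $Y$. It\^o's formula gives $\dd\ell=\ell L\dd t+\ell\partial\dd Y$. Hence $\E_\mu\ell_t$ solves $\dot\ell=\ell(L+\mu\partial)$. The form $g\mapsto\cP_\mu(t)g(v(t))$ solves the same equation with the same initial value. So $Z_t=\ell_t1$ satisfies (\ref{repro}), and $Z_0=1$, $\dot Z_t=-\ell_tS$.

It remains to show that $\ell_t1$ and $\ell_tS$ are positive. If the term in $\sigma^2$ is removed from (\ref{gauge}), the solution is
\[
\ell^0_tg=\exp\Big(-\int_0^tS(V)\Big)g(V_t),\qquad V_t=v_r+Y_t+\int_0^tF(V).
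\]
Since $S$ is periodic and positive, $\ell_t^01$ and $\ell_t^0S$ have a positive lower bound independent of $Y$ and of $t\le T$. By Gronwall's lemma $\|\ell_t-\ell_t^0\|\le C\sigma^2$ for $\sigma\le1$, with the same uniformity. Thus $Z$ is a diffusive neuron for small $\sigma$.

\emph{Failure of (B) for $T=\infty$.} Let $g_h=e^{h(L-f_0\partial)}1\in\cT$ be the probability of surviving a time $h$ under the constant stimulus $-f_0$. For this stimulus, $z_0=-\theta/\kappa$ and $z_1=z_0+\pi/\kappa$ are equilibria, and $g_h(z_0)/g_h(z_1)=e^{-2n\kappa f_1h}$. Along a sequence $h\to\infty$, the functions $g_h/\max g_h$ converge to a non-zero trigonometric polynomial $g_\infty$ with $g_\infty(z_0)=0$. If the neuron were reproducible on $[0,\infty)$, (\ref{protocol}) would hold for every $g_h$, hence for $g_\infty$. With the reference probe, $A\cdot g_\infty(\bar\phi+z_0)$ would be a non-zero element of $\cG_c$ vanishing at $0$. This contradicts Lemma \ref{lem:CM}(b).
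\end{proof}

\subsection{The best approximate transforms}

We turn to the size of the discrepancy for the leaky model $\dot v=-v+\mu$. In this subsection $V$ solves $\dd V=-V\dd t+\dd Y$, $V_0=v_r$. It is a causal functional of $Y$, and $V-v$ is a centered Gaussian process whose law does not depend on $\mu$.

Both lower bounds use the same perturbation. For $0<h<T<\infty$, let $u(t)=\sinh t/\sinh(T-h)$ on $[0,T-h]$ and $u=1$ on $[T-h,T]$. Adding $xJ$ to the stimulus, with $J=\dot u+u$, adds $xu$ to the potential. The constant of Lemma \ref{lem:CM}(a) is
\begin{equation}\label{cost}
c=\frac1{2\sigma^2}\Big(\frac2{1-e^{-2(T-h)}}+h\Big).
\end{equation}

\begin{lemma}\label{lem:test}
Let $g$ be a pointwise limit of functions $x\mapsto\exp(-\int_0^TS(\bar v+xu)\dd t)$, where the paths $\bar v$ are piecewise affine, with jumps allowed. Then there is $f\in\cG_c$ with $f\le1$ and $|f-g|\le\delta_T(\sigma)$ on $\R$.
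\end{lemma}

\begin{proof}
Each $\bar v$ is produced by a stimulus with kicks. Apply Lemma \ref{lem:CM}(a) to $Z_{T-}$ for a nearly optimal diffusive neuron. Then use Lemma \ref{lem:CM}(c) to pass to the limit in the ramps, in the paths, and in the choice of the neuron.
\end{proof}

The next result is an analogue of Bernstein's theorem on the approximation of analytic functions \cite{Ach}.

\begin{theorem}\label{th:rate}
Consider the leaky model, with $T<\infty$ and $0<\inf S\le\sup S<\infty$. Let $s^2=\sigma^2(1-e^{-2T})/2$ be the variance of $V_T$. Let $d\in[0,\infty]$ be the supremum of the $a>0$ such that $S$ extends to a bounded holomorphic function on $|\Im v|<a$, with $d=0$ if there is none. Then
\[
\limsup_{\sigma\to0}\ s^2\log\delta_T(\sigma)=-2d^2 .
\]
\end{theorem}

\begin{remark}
For the sigmoidal rate $S_0+S_1/(1+e^{-\beta v})$ with $S_0,S_1,\beta>0$, the right-hand side is $-2\pi^2/\beta^2$. For a rate that is not analytic, no bound of the form $e^{-C/\sigma^2}$ with $C>0$ holds for all small $\sigma$.
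\end{remark}

\begin{proof}
Choose $\chi$ with $\hat\chi\in C_c^\infty(-1,1)$ and $\sum_{j\in\mathbb Z}\hat\chi(\cdot-j)=1$. For bounded continuous $g$ put $\Delta_jg=g*(e^{ij\cdot}\chi)$, so that $g=\sum_j\Delta_jg$ as distributions. Norms are uniform norms on $\R$. We use two classical facts. Bernstein's inequality gives
\begin{equation}\label{B1}
\|(\Delta_jg)^{(p)}\|\le(|j|+1)^p\|\Delta_jg\|,\qquad|\Delta_jg(x+iy)|\le e^{(|j|+1)|y|}\|\Delta_jg\| .
\end{equation}
If $g$ is holomorphic near the strip $|\Im z|\le a$ and bounded on it, a shift of contour gives
\begin{equation}\label{B2}
\|\Delta_jg\|\le C_a\,e^{-a|j|}\sup_{|\Im z|\le a}|g(z)| .
\end{equation}

\emph{Upper bound.} There is nothing to prove if $d=0$. Let $0<a<d$. By (\ref{B2}), applied on a slightly wider strip,
\[
B=\sum_je^{a(|j|+1)}\|\Delta_jS\|<\infty .
\]
The density of the spike time along a path $v$ is
\begin{equation}\label{series}
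\rho(t;v)=S(v(t))e^{-\int_0^tS(v)}=\sum_{n\ge0}\frac{(-1)^n}{n!}\sum_{j_0,\dots,j_n}\int_{[0,t]^n}\Pi(v)\dd t_1\cdots\dd t_n ,
\end{equation}
where $\Pi(v)=\prod_{l=0}^n\Delta_{j_l}S(v(t_l))$ and $t_0=t$. To each product attach
\[
M=\prod_l\|\Delta_{j_l}S\|,\qquad K=\sum_l(|j_l|+1),\qquad\text{so that}\qquad\sum_n\frac{T^n}{n!}\sum_{j_0,\dots,j_n}Me^{aK}=Be^{TB}.
\]

We remove the bias of $\Pi(V)$ by adding an imaginary noise, as in \cite{Ste}. Let $X'$ be an independent copy of $X=V-v$, and put $\tilde\Pi(V)=\E'\,\Pi(V+iX')$, the mean being over $X'$. The law of $X+iX'$ is invariant under rotations of $\C$. The mean value property therefore gives $\E_\mu\tilde\Pi(V)=\Pi(v)$. Let $\xi$ be a standard normal variable. Taylor's formula, (\ref{B1}) and the convexity of the exponential give, for every path $V$,
\begin{equation}\label{term}
|\tilde\Pi(V)-\Pi(V)|\le M\Big(\E'e^{\sum_l(|j_l|+1)|X'(t_l)|}-1\Big)\le M\big(\E e^{Ks|\xi|}-1\big)\le2Me^{K^2s^2/2}.
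\end{equation}

Keep in (\ref{series}) only the terms with $K\le2a/s^2$, replace $\Pi(v)$ by $\tilde\Pi(V)$ in them, and call $\tilde\rho(t;V)$ the real part of the sum. Estimating the discarded terms, we get for every stimulus
\begin{equation}\label{bias}
|\E_\mu\tilde\rho(t;V)-\rho(t;v)|\le Be^{TB}e^{-2a^2/s^2}.
\end{equation}
For the terms that are kept, (\ref{term}) is at most $2Me^{aK}$. For each fixed term, it tends to zero with $\sigma$, uniformly in the path and the times. By dominated convergence, $\tilde\rho(t;V)-\rho(t;V)\to0$ uniformly in $V$ and $t\le T$. Moreover
\[
\rho\ge e^{-T\sup S}\inf S,\qquad\int_0^T\rho\dd t\le1-e^{-T\sup S}.
\]
Hence $Z_t=1-\int_0^{t\wedge T}\tilde\rho$ is a diffusive neuron for small $\sigma$. By (\ref{bias}), $\delta_T(\sigma)\le TBe^{TB}e^{-2a^2/s^2}$. We conclude by letting $a$ increase to $d$.

\emph{Lower bound.} Suppose that $\delta_T(\sigma)\le e^{-2D^2/s^2}$ for some $D>0$ and all small $\sigma$. We must show that $d\ge D$. Write (\ref{cost}) as $c=1/(2\theta_hs^2)$, where $\theta_h$ does not depend on $\sigma$ and tends to $1$ as $h\to0$.

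Take $\bar v(t)=v_r+Nt$ on $[0,T-h)$ and $\bar v=0$ afterwards. A change of variable gives
\[
\int_0^{T-h}S(\bar v+xu)\dd t=\frac1N\int_{v_r}^{v_r+N(T-h)}S(z)\dd z+O(|x|/N).
\]
Along a sequence $N\to\infty$, this tends to a constant $C_h$ independent of $x$ and $\sigma$. Lemma \ref{lem:test} thus applies to $g=e^{-C_h}e^{-hS}$. Using (\ref{B2}) for $f$, we obtain for every $a>0$
\[
\|\Delta_jg\|\le\|\chi\|_{L^1}\,\delta_T(\sigma)+C_ae^{ca^2-a|j|}.
\]
Let $a=2D\sqrt{\theta_h}$ and, for large $|j|$, choose $\sigma$ so that $2ca=|j|$. Both terms are then $O(e^{-a|j|/2})$. By (\ref{B1}), $e^{-hS}$ has a bounded holomorphic extension to every strip of half-width less than $D\sqrt{\theta_h}$.

Given $D'<D$, such an extension exists on $|\Im v|<D'$ for all small $h$. Its logarithmic derivative $-hS'$ has simple poles with integer residues for all these $h$, so it has no pole. Thus $S$ is holomorphic on this strip, and $\Re S$ is bounded below there. Since $S$ is bounded on $\R$, the Borel-Carath\'eodory inequality on discs with real centers bounds $S$ on every narrower strip. Hence $d\ge D'$, which completes the proof.
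\end{proof}

The exponential rate is unbounded and requires another construction. This one works on an infinite window.

\begin{theorem}\label{th:exp}
Consider the leaky model with $S(v)=S_0e^{\beta v}$, where $S_0,\beta>0$, and let $\varepsilon=\beta^2\sigma^2/2$. Then
\[
\delta_\infty(\sigma)\le2e^{-1/(8\varepsilon)}\quad\text{for all }\sigma>0,\qquad\qquad\liminf_{\sigma\to0}\ \varepsilon\log\delta_\infty(\sigma)\ge-1 .
\]
\end{theorem}

\begin{proof}
\emph{Construction.} We may assume $\varepsilon\le1$. The process $X=\beta(V-v)$ has the covariance $C(t,t')=\varepsilon(e^{-|t-t'|}-e^{-t-t'})\in[0,\varepsilon]$. For integrable $z\ge0$ on $[0,t]$, let
\[
\Xi_t(z)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{[0,t]^n}\pi_n\dd t_1\cdots\dd t_n,\qquad\pi_n=\prod_{l=1}^nz(t_l)\prod_{l<l'}e^{-C(t_l,t_{l'})}.
\]
This is the partition function of a repulsive gas at negative activity. We claim that
\begin{equation}\label{gas}
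\Xi_t(z)>0\qquad\text{whenever}\quad\varepsilon\int_0^tz\le\tfrac13 .
\end{equation}
Bounds of this kind are classical \cite{SS}, and are used in the realization of point processes \cite{KLS}. We include a proof.

Write $z^{a}=ze^{-C(a,\cdot)}$. The derivative of $\Xi_t$ at $z$ in the direction $y$ is $-\int_0^ty(a)\Xi_t(z^a)\dd a$. Let $0\le r\le1/3$, and suppose that $0<\Xi_t(z^a)\le e\,\Xi_t(z)$ for all $a$ and all $z\geq 0$ with $\varepsilon\int z\le r$. This is true for $r=0$. Integrating the derivative of $\log\Xi_t$ along segments gives, for these $z$,
\[
\Xi_t(z)\ge e^{-e/(3\varepsilon)},\qquad\frac{\Xi_t(z^a)}{\Xi_t(z)}\le\exp\Big(e\int(z-z^a)\Big)\le e^{e/3}<e .
\]
Since $\Xi_t$ is Lipschitz on bounded subsets of $L^1$, the supposition extends from $r$ to $r+\eta$, with $\eta>0$ independent of $r$. Finitely many steps give (\ref{gas}).

Now take $z(t)=S(V_t)e^{-C(t,t)/2}$, and let $\vartheta$ be the first time at which $\varepsilon\int_0^tz=1/3$. By (\ref{gas}),
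\[
\tilde\rho(t)=-\frac{\mathrm d}{\mathrm dt}\Xi_t(z)=z(t)\,\Xi_t(z^t)
\]
is positive for $t<\vartheta$, and $Z_t=\Xi_{t\wedge\vartheta}(z)$ is a diffusive neuron. The density of its spike time is $\E_\mu[\tilde\rho(t);t<\vartheta]$.

\emph{Upper bound.} For this choice of $z$,
\begin{equation}\label{wick}
\pi_n=\prod_lS(v(t_l))\ \exp\Big(\sum_lX_{t_l}-\tfrac12\operatorname{Var}\sum_lX_{t_l}\Big).
\end{equation}
So $\E_\mu\tilde\rho(t)=S(v(t))\cP_\mu(t)$, which is the density to be reproduced. Let $t_*>0$ be a finite time with $\Lambda=\int_0^{t_*}S(v)\le1/(8\varepsilon)$. The $L^1$ distance between the two densities on $[0,t_*]$ is at most
\[
I=\sum_{n\ge1}\frac1{n!}\int_{[0,t_*]^n}\E_\mu[\pi_n;\vartheta\le t_*]\dd t_1\cdots\dd t_n .
\]
Put $p=1/\varepsilon\ge1$. By Jensen's inequality,
\[
\mathbf 1_{\{\vartheta\le t_*\}}\le\Big(3\varepsilon\int_0^{t_*}z\Big)^p\le\Big(\frac38\Big)^p\frac1\Lambda\int_0^{t_*}S(v(a))e^{pX_a}\dd a .
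\]
From (\ref{wick}) and $C\le\varepsilon$ we get $\E_\mu[\pi_ne^{pX_a}]\le e^{p/2+n}\prod_lS(v(t_l))$. Therefore
\[
I\le(3/8)^pe^{p/2}e^{e\Lambda}\le\exp\Big(p\Big[\log\frac38+\frac12+\frac e8\Big]\Big)\le e^{-p/8}.
\]
If $\int_0^\infty S(v)\le p/8$, let $t_*\to\infty$. Otherwise choose $t_*$ with $\Lambda=p/8$; the escape rate neuron then survives $t_*$ with probability $e^{-p/8}$. In both cases the total variation distance is at most $2e^{-p/8}$.

\emph{Lower bound.} In Lemma \ref{lem:test} take $\bar v=-N$ on $[0,T-h)$ and $\bar v=-\beta^{-1}\log(S_0h)$ afterwards. As $N\to\infty$ the limit is $\exp(-e^{\beta x})$. Replace $x$ by $x/\beta$, use $\delta_T\le\delta_\infty$, and let $T\to\infty$ and $h\to0$ in (\ref{cost}). By Lemma \ref{lem:CM}(c) there is $f\in\cG_{1/(2\varepsilon)}$ with $f\le1$ and
\[
|f-g|\le\delta_\infty(\sigma)\quad\text{on }\R,\qquad g(x)=\exp(-e^x).
\]
Suppose that $\delta_\infty\le e^{-a/\varepsilon}$ along a sequence $\varepsilon\to0$, with $a>1$. On the strip $0\le y\le1$ we have $|f-g|\le2e^{1/(2\varepsilon)}$. The three lines theorem gives
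\[
|(f-g)(x+iy)|\le2e^{-[a(1-y)-y/2]/\varepsilon}.
\]
Choose $1<b<a$ and $e^x=b/\varepsilon$. Then $f(x)\le2e^{-b/\varepsilon}$, and (\ref{ridge}) yields
\[
e^{-(b\cos y)/\varepsilon}=|g(x+iy)|\le2e^{-(b-y^2/2)/\varepsilon}+2e^{-[a(1-y)-y/2]/\varepsilon}.
\]
For a small fixed $y>0$, $b\cos y$ is less than both $b-y^2/2$ and $a(1-y)-y/2$. Letting $\varepsilon\to0$ gives a contradiction.
\end{proof}

\begin{remark}[Networks]\label{rem:net}
Consider $N$ escape rate neurons that start from their reset states and return to them at each spike. Let the stimulus of each be a locally bounded, measurable function of time and of the past spikes of the network. Replace each neuron by a diffusive one, restarted at each spike and with an independent noise, whose error is at most $\delta$ for all stimuli and $T=\infty$. Then the joint law of the times and labels of the first $K$ spikes changes by at most $(N+K)\delta$ in total variation.

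Indeed, at most $N+K$ inter-spike intervals are involved. Number them in their order of opening, give each its own source of randomness, and change the model in one interval at a time. Fix all the other sources. Running the network as if this interval never ended, and ignoring spikes after the $K$th, defines a deterministic stimulus. It is the one that the neuron receives until it fires or the record ends. The record is a function of the length of this interval, so each change costs at most $\delta$.

Under (\ref{threshold}), the two networks of quadratic neurons thus have exactly the same law. For exponential rates one may take $\delta=2e^{-1/(8\varepsilon)}$, whatever the strength of the coupling.
\end{remark}

\section{Conclusions}

Can intrinsic noise be regarded as extrinsic noise? When agreement is required for all stimuli, the two are not interchangeable. Within the class (\ref{model}) and under (H), a neuron with a non-constant monotone escape rate differs from every device that receives its stimulus through white noise. With one variable, the non-trivial exceptions are the two families of Theorem \ref{th:class}. Only the leaky model with a quadratic rate remains on an infinite window, and (\ref{threshold}) gives the exact amount of noise that can be moved to its input. Even there, the reproducing neuron keeps a random firing mechanism.

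The two descriptions can nevertheless be very close. For the leaky model with an exponential rate, or a sigmoidal rate above a positive baseline on a finite window, a weak input noise can be compensated up to an exponentially small error, for all stimuli at once. In the exponential case, Remark \ref{rem:net} shows that exponentially many spikes are then needed to tell the two models apart.

Some questions remain open. With auxiliary variables, Theorem \ref{th:obs} is only a necessary condition, and rates that depend on these variables have not been treated. For the exponential rate, Theorem \ref{th:exp} places the constant in the exponent between $1/8$ and $1$ without identifying it.

\end{document}
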